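\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A Short Proof of Resilient Consensus\\ Under Event-based Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two event-triggered protocols of Wang and Ishii for
discrete-time consensus among $N$ regular agents and at most $F$
malicious ones. All averaging weights, including self-weights, are at
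least $\gamma\in(0,1/2]$, and the triggering threshold decreases to
$c_0$. Their main theorem says that the first protocol reaches
resilient consensus exactly on $(F+1,F+1)$-robust graphs, with error at
most $4Nc_0/\gamma^N$. We give a short, self-contained proof, which
lowers the bound to $4c_0/\gamma^{N-1}$. The same counting lemma covers
the second protocol. We recover its error bound, and improve it for
$N\ge4$, with the exception of the complete graph on three nodes with
one malicious node. There the original bound is false when
$\gamma<1/2$ and $c_0>0$, and we find the exact worst-case error.
\end{abstract}

\section{Introduction}
\label{S:1}

Agents that seek agreement by averaging can be led anywhere by a single
compromised member of the network. A classical defense is for each
agent to discard the most extreme values it receives before averaging.
Such rules are known as mean subsequence reduced (MSR) algorithms
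\cite{Kieckhafer1994}. Graph conditions for their success were
developed in \cite{Zhang2012,Vaidya2012,LeBlanc2013}. In particular,
LeBlanc, Zhang, Koutsoukos, and Sundaram \cite{LeBlanc2013} proved that
the weighted MSR algorithm tolerates $F$ malicious agents exactly when
the graph is $(F+1,F+1)$-robust. Their proof was later formalized in
\cite{Tekriwal2022}; see \cite{Liao2024} for a survey of the area.

Wang and Ishii \cite{Wang2020} extended this result to agents that
transmit only when their state has moved by more than a threshold.
Neighbors then work with outdated values, and an error proportional to
the limiting threshold may remain. They analyzed two protocols. Their
proof of the main theorem, on Protocol~1, follows the range of the
regular states, which can expand over time. It therefore introduces two
drifting reference sequences and a third sequence with two tuned
parameters. It then checks disjointness and positivity conditions for
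these, and solves a perturbed recursion along each residue class of
time modulo the number $N$ of regular agents. The multi-hop extension
in \cite{Yuan2022} uses the same scheme. Protocol~2 is treated in
\cite{Wang2020} by a separate argument on the gaps between sorted
values.

In this paper, we replace both analyses by one argument. We fix, at a
late time, the interval spanned by the regular states together with
their transmitted copies. The regular agents never leave it, and one of
them is always near each endpoint. We then read the update rule
backward in time: an average can be near an endpoint only if all of its
terms were fairly near. By robustness, each backward step finds one
more regular agent near the endpoints, unless the two end zones have
met. There are only $N$ regular agents, so the zones meet within $N-1$
steps. This bounds the length of the interval directly, with no
drifting sequences, tuned parameters, or contraction estimate.

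Several ingredients are borrowed. The count of regular nodes in two
extreme sets, the use of limits of monotone extremes, and the example
for necessity come from \cite{LeBlanc2013}, where there is no
triggering. The invariance of the joint interval is in \cite{Wang2020},
which for Protocol~1 uses it only to prove safety. Our contribution is
to run the count backward inside that fixed interval. For Protocol~2,
we also show that adding two instances of the counting inequality makes
the analysis of sorted gaps unnecessary.

We obtain \cite[Theorem~1]{Wang2020} in full, with an error bound
smaller by the factor $N/\gamma$, where $\gamma$ is the lower bound on
the weights. We obtain \cite[Theorem~2]{Wang2020} except on one
three-node network, where its constant has to be corrected. No outside
result is used in the proofs.

Section~\ref{S:2} states the problem. Sections~\ref{S:3} and~\ref{S:4}
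treat the two protocols, Section~\ref{S:5} works out two examples, and
Section~\ref{S:6} concludes.

\section{Event-based resilient consensus problem}
\label{S:2}

\subsection{Preliminaries on graphs}

Let $\cG=(\cV,\mathcal{E})$ be a directed graph on $n$ nodes. The
neighbors of node $i$ are the nodes $j\ne i$ that can send to it, that
is, those with $(j,i)\in\mathcal{E}$. For $\mathcal{U}\subseteq\cV$,
let $\cX^r_{\mathcal{U}}$ consist of the nodes of $\mathcal{U}$ with at
least $r$ neighbors outside $\mathcal{U}$.

\begin{definition}[\cite{LeBlanc2013}]\label{def:robust}
For $r,s<n$, the graph is \emph{$(r,s)$-robust} if every pair of
nonempty disjoint sets $\cV_1,\cV_2\subseteq\cV$ satisfies
$\cX^r_{\cV_1}=\cV_1$, or $\cX^r_{\cV_2}=\cV_2$, or
$|\cX^r_{\cV_1}|+|\cX^r_{\cV_2}|\ge s$.
\end{definition}

We take $r=s=F+1$ for an integer $F\ge0$, so $n\ge F+2$ throughout.
Robustness is used in the following form.

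\begin{lemma}\label{lem:graph}
The graph is $(F+1,F+1)$-robust if and only if it has the following
property. Whenever $\cA\subseteq\cV$ has at most $F$ nodes and
$\cV_1,\cV_2$ are disjoint sets, neither contained in $\cA$, some node
of $(\cV_1\cup\cV_2)\setminus\cA$ has more than $F$ neighbors outside
its own set.
\end{lemma}

\begin{proof}
Each alternative in Definition~\ref{def:robust} supplies such a node.
Conversely, if $\cV_1,\cV_2$ violate all three, the property fails for
$\cA=\cX^{F+1}_{\cV_1}\cup\cX^{F+1}_{\cV_2}$.
\end{proof}

\subsection{Event-based communication}

The nodes are divided into a regular set $\cR$, of size $N$, and a
malicious set $\cA$. At time $k=0,1,\ldots$, a regular node $i$ has a
real state $x_i(k)$ and a last transmitted value $\hat x_i(k)$. The two
initial values are arbitrary and may differ. The triggering threshold
is
\[
  \theta(k)=c_0+c_1\mathrm{e}^{-\alpha k},\qquad
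  c_0,c_1\ge0,\quad\alpha>0.
\]
If $|x_i(k+1)-\hat x_i(k)|>\theta(k)$, the node transmits and
$\hat x_i(k+1)=x_i(k+1)$. Otherwise $\hat x_i(k+1)=\hat x_i(k)$. In
both cases,
\begin{equation}\label{eq:lag}
  |x_i(k+1)-\hat x_i(k+1)|\le\theta(k).
\end{equation}

\subsection{Adversary model and resilient consensus}

We work under the \emph{$F$-total malicious model}. This means that
$|\cA|\le F$, and that each $j\in\cA$ chooses its values $\hat x_j(k)$
freely but presents the same value to all receivers. Note that
$N\ge n-F\ge2$.

Let $\cS$ be the smallest interval containing $x_i(0)$ and
$\hat x_i(0)$ for all $i\in\cR$.

\begin{definition}
\emph{Resilient consensus at error level $c\ge0$} is reached if the
following hold for all initial values and all admissible malicious sets
and behaviors:
\begin{enumerate}
\item Safety: $x_i(k)\in\cS$ for all $i\in\cR$ and $k\ge0$.
\item Consensus: the error
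\[
  E=\limsup_{k\to\infty}\,\max_{i,j\in\cR}|x_i(k)-x_j(k)|
\]
is at most $c$.
\end{enumerate}
\end{definition}

\section{Robust protocols for event-based consensus}
\label{S:3}

\subsection{E-MSR algorithm}

The two event-based MSR (E-MSR) protocols of \cite{Wang2020} differ
only in what a regular node takes as its \emph{own value} $z_i(k)$.
Protocol~1 has $z_i=x_i$, and Protocol~2 has $z_i=\hat x_i$. For a
malicious node, we always put $z_j=\hat x_j$. At time $k$, each regular
node $i$ acts as follows.
\begin{enumerate}
\item \emph{(Deletion)} Among the neighbors' values $\hat x_j(k)$ that
exceed $z_i(k)$, it deletes the $F$ largest, or all if there are fewer
than $F$. It treats the values below $z_i(k)$ symmetrically. Let
$\cM_i(k)$ be the set of neighbors whose values remain.
\item \emph{(Averaging)} It computes
\begin{equation}\label{eq:update}
  x_i(k+1)=a_{ii}(k)z_i(k)+\!\!\sum_{j\in\cM_i(k)}\!\!a_{ij}(k)\hat x_j(k),
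\end{equation}
where the weights sum to one and each is at least a constant
$\gamma\in(0,1/2]$.
\item \emph{(Transmission)} It applies the triggering rule.
\end{enumerate}
We say that node $i$ \emph{uses} the values averaged in
\eqref{eq:update}, including its own.

Let $\cS(k)$ be the smallest interval containing $z_i(k)$ and
$\hat x_i(k)$ for all $i\in\cR$, and let $W(k)$ be its length.

\begin{lemma}\label{lem:step}
Under either protocol, the following hold for each regular node $i$ at
each time $k$.
\begin{enumerate}
\item[(a)] All values it uses lie in $\cS(k)$. Hence
$x_i(k+1)\in\cS(k)$ and $\cS(k+1)\subseteq\cS(k)\subseteq\cS$.
\item[(b)] If all values it uses are at most $b$, then at most $F$ of
its neighbors have $\hat x_j(k)>b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Received values above $\cS(k)$ come from malicious nodes, so there
are at most $F$ of them. They exceed $z_i(k)$ and all other received
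values, so they are deleted. Values below $\cS(k)$ are deleted
likewise. The rest follows because $x_i(k+1)$ is an average of used
values and $\hat x_i(k+1)\in\{x_i(k+1),\hat x_i(k)\}$.

(b) Any received value above $b$ exceeds $z_i(k)$ and was deleted. At
most $F$ values exceeding $z_i(k)$ are deleted.
\end{proof}

Thus safety holds on every graph, $W(k)$ is nonincreasing with a limit
$W(\infty)$, and $E\le W(\infty)$.

\subsection{Counting nodes near the endpoints}
\label{sec:count}

Fix a time $K\ge1$, write $W=W(K)$, and translate all values so that
$\cS(K)=[0,W]$. Put
\[
  \delta=\theta(K-1),\qquad \varepsilon=W-W(\infty),\qquad
  \eta=\delta+\varepsilon.
\]
Since $\eta\to c_0$ as $K\to\infty$, our task is to bound $W$ by a
multiple of $\eta$. For $k\ge K$, the interval $\cS(k)$ lies in $[0,W]$
and has length at least $W-\varepsilon$. Therefore
\begin{equation}\label{eq:end}
  0\le\min\cS(k)\le\varepsilon.
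\end{equation}
In particular, the terms of \eqref{eq:update} are nonnegative, so every
value $v$ used by a regular node $i$ at time $k\ge K$ satisfies
\begin{equation}\label{eq:back}
  \gamma v\le x_i(k+1).
\end{equation}

Given levels $T_0\le T_1\le\cdots$, define the low and high sets
\begin{align*}
  \cL_p(k)&=\{j\in\cV: z_j(k)\le T_p\},\\
  \cH_p(k)&=\{j\in\cV: W-z_j(k)\le T_p\}.
\end{align*}
Let $\ell_p(k)$ and $h_p(k)$ be the numbers of regular nodes in them.

\begin{lemma}\label{lem:count}
Let $\cG$ be $(F+1,F+1)$-robust. Suppose that for all $k\ge K$ and
$p\ge0$,
\begin{enumerate}
\item[(i)] $\cL_0(k)$ contains a regular node;
\item[(ii)] every regular node of $\cL_p(k+1)$ belongs to
$\cL_{p+1}(k)$ and has at most $F$ neighbors outside $\cL_{p+1}(k)$;
\end{enumerate}
and that the same holds for the high sets. Then $W\le2T_{N-1}$.
\end{lemma}

\begin{proof}
Let $p,q\ge1$ and $T_p+T_q<W$. Then $\cL_p(k)$ and $\cH_q(k)$ are
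disjoint, and each contains a regular node by (i). By
Lemma~\ref{lem:graph}, one of them contains a regular node with more
than $F$ neighbors outside it. By (ii),
\[
  \cL_{p-1}(k+1)\cap\cR\subseteq\cL_p(k),\quad
  \cH_{q-1}(k+1)\cap\cR\subseteq\cH_q(k),
\]
and that node is in neither left-hand side. Hence
\begin{equation}\label{eq:drop}
  \ell_{p-1}(k+1)+h_{q-1}(k+1)<\ell_p(k)+h_q(k)\le N.
\end{equation}
Starting from (i), induction on $p$ gives, for all $k\ge K$,
\begin{equation}\label{eq:many}
  \ell_p(k)+h_p(k)\ge p+2\quad\text{whenever }2T_p<W.
\end{equation}
If $2T_{N-1}<W$, then \eqref{eq:drop} and \eqref{eq:many} give
$N+1\le N$.
\end{proof}

The reflection $v\mapsto W-v$ preserves both protocols and exchanges
the low and high sets. So we need only verify (i) and (ii) for the low
sets.

\subsection{Protocol 1}

We can now prove the main theorem. It contains
\cite[Theorem~1]{Wang2020}, whose condition on the threshold is
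$c_0\le\gamma^Nc/(4N)$.

\begin{theorem}\label{thm:1}
Under the $F$-total malicious model, Protocol~1 satisfies the safety
condition. If $\cG$ is not $(F+1,F+1)$-robust, then resilient consensus
is reached at no error level, whatever the triggering parameters. If
$\cG$ is $(F+1,F+1)$-robust, then
\[
  E\le\frac{4c_0}{\gamma^{N-1}},
\]
so the error level $c$ is achieved whenever $c_0\le\gamma^{N-1}c/4$.
\end{theorem}

\begin{proof}
Safety follows from Lemma~\ref{lem:step}(a).

(Necessity) Let $c\ge0$, and take $\cA,\cV_1,\cV_2$ for which the
property in Lemma~\ref{lem:graph} fails. Start with $x_j=\hat x_j=c+1$
on $\cV_2$ and $x_j=\hat x_j=0$ elsewhere. Let the nodes of $\cA$ be
malicious and hold their values. As long as the values in $\cV_1$ and
$\cV_2$ are unchanged, each regular node in these sets receives at most
$F$ values different from its own and deletes them all. So these values
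never change. Both sets contain regular nodes, and thus $E\ge c+1$.

(Sufficiency) In the setting of Section~\ref{sec:count}, take
\[
  T_0=\eta,\qquad T_{p+1}=T_p/\gamma+\eta.
\]
Let $k\ge K$. By \eqref{eq:lag} and our convention for malicious nodes,
$|z_j(k)-\hat x_j(k)|\le\delta$ for every node $j$. Together with
\eqref{eq:end}, this shows that some regular node has
$z_i(k)\le\varepsilon+\delta=T_0$, which is (i).

For (ii), let $i$ be regular with $x_i(k+1)\le T_p$. By
\eqref{eq:back}, all values it uses at time $k$, including $z_i(k)$,
are at most $T_p/\gamma\le T_{p+1}$. By Lemma~\ref{lem:step}(b), all
but at most $F$ of its neighbors have $\hat x_j(k)\le T_p/\gamma$, and
hence $z_j(k)\le T_{p+1}$.

Lemma~\ref{lem:count} and $\gamma\le1/2$ now yield
\begin{equation}\label{eq:final}
  E\le W\le2T_{N-1}=2\eta\sum_{p=0}^{N-1}\gamma^{-p}
   \le\frac{4\eta}{\gamma^{N-1}}.
\end{equation}
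Letting $K\to\infty$ gives the result.
\end{proof}

The proof applies to any nonincreasing threshold with limit $c_0$. With
$c_0=0$ it gives exact consensus.

\begin{remark}
A convergence rate comes at no extra cost. The bound $W\le2T_{N-1}$
requires (i) only at the times $K,\ldots,K+N-1$. We may therefore take
$\varepsilon=W(K)-W(K+N-1)$ instead. Then \eqref{eq:final} rearranges
to
\[
  W(K+N-1)\le\Bigl(1-\frac{\gamma^{N-1}}{4}\Bigr)W(K)+\theta(K-1).
\]
\end{remark}

\section{Protocol 2}
\label{S:4}

We turn to the case $z_i=\hat x_i$. The condition on $c_0$ in
\cite[Theorem~2]{Wang2020} amounts to the bound
\begin{equation}\label{eq:old}
  E\le\frac{1-\gamma^{N-1}}{\gamma^{N-1}(1-\gamma)}\,c_0
   =c_0\sum_{p=1}^{N-1}\gamma^{-p}.
\end{equation}
For $N\ge3$, we show that the two largest terms of this sum suffice.

\begin{theorem}\label{thm:2}
Under the $F$-total malicious model, the safety and necessity
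statements of Theorem~\ref{thm:1} hold for Protocol~2. If $\cG$ is
$(F+1,F+1)$-robust, then one of the following cases occurs:
\begin{enumerate}
\item $N\ge3$, and $E\le(\gamma^{-(N-1)}+\gamma^{-(N-2)})\,c_0$.
\item $N=n=2$, and $E\le c_0/\gamma$.
\item $N=2$, $F=1$, $\cG$ is the complete graph on three nodes, and
$E\le2(1-\gamma)c_0/\gamma$.
\end{enumerate}
In particular, \eqref{eq:old} holds in Cases~1 and~2.
\end{theorem}

\begin{proof}
The arguments for safety and necessity apply without change. For
sufficiency, in the setting of Section~\ref{sec:count}, take
$T_0=\varepsilon$ and $T_p=\eta/\gamma^p$ for $p\ge1$. Then
\begin{equation}\label{eq:levels}
  \max\{T_p,\ (1-\gamma)T_p+\delta\}\le\gamma T_{p+1}.
\end{equation}
Indeed, for $p=0$ the right-hand side is $\varepsilon+\delta$. For
$p\ge1$ it is $T_p$, and $\delta\le\gamma T_p$.

Condition (i) follows from \eqref{eq:end}. For (ii), let $i$ be regular
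with $\hat x_i(k+1)\le T_p$, where $k\ge K$. If it transmitted in this
step, then \eqref{eq:back} gives $\gamma v\le T_p$ for each value $v$
it used. If it did not, then its own value satisfies
$\hat x_i(k)\le T_p$, and each neighbor's value $v$ that it used
satisfies
\[
  \gamma v+\gamma\hat x_i(k)\le x_i(k+1)\le\hat x_i(k)+\delta,
\]
so $\gamma v\le(1-\gamma)T_p+\delta$. In both cases,
\eqref{eq:levels} shows that all used values are at most $T_{p+1}$, and
Lemma~\ref{lem:step}(b) gives (ii). Thus Lemma~\ref{lem:count} applies,
along with \eqref{eq:drop} and \eqref{eq:many}.

Case 1: $N\ge3$. Suppose that $W>T_{N-1}+T_{N-2}$. Apply
\eqref{eq:drop} at time $K$ with $(p,q)=(N-1,N-2)$ and with
$(p,q)=(N-2,N-1)$, and add the results. At time $K+1$ we get
\[
  (\ell_{N-2}+h_{N-2})+(\ell_{N-3}+h_{N-3})\le2N-2.
\]
By \eqref{eq:many}, the left-hand side is at least $N+(N-1)$, a
contradiction. Hence $W\le T_{N-1}+T_{N-2}$, and we let $K\to\infty$.

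It remains to consider $N=2$, which forces $n=F+2$. Here $F\le1$, since
otherwise a partition of $\cV$ into sets of sizes $2$ and $F$ would
violate robustness.

Case 2: $F=0$ and $n=2$. By robustness, some node $i$ has the other
node as a neighbor. Its value $\hat x_i(K+1)$ is an endpoint of
$\cS(K+1)$, so $i$ lies in $\cL_0(K+1)$ or $\cH_0(K+1)$. By (ii), both
nodes lie in $\cL_1(K)$ or both lie in $\cH_1(K)$. Hence
$W\le T_1=\eta/\gamma$, and we let $K\to\infty$.

Case 3: $F=1$ and $n=3$. Robustness, applied to each singleton and its
complement, shows that $\cG$ is complete. Both regular nodes then use
the median $\mu$ of the three values $\hat x_j(k)$. So both of their
new states lie in the interval $\gamma\mu+(1-\gamma)\cS(k)$, and
$E\le(1-\gamma)W(\infty)$. Lemma~\ref{lem:count} gives
$W\le2\eta/\gamma$, and therefore $W(\infty)\le2c_0/\gamma$.
\end{proof}

The bound in Case~1 equals \eqref{eq:old} for $N=3$ and has a strictly
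smaller constant for $N\ge4$. The bound in Case~3 is attained, as
Section~\ref{sec:three} shows, so \eqref{eq:old} does not extend to
that case.

\begin{remark}
The four-node example in \cite[Remark~2]{Wang2020} has a spread of $14$
for $\gamma=1/2$ and $c_0=1$, whereas Case~1 gives $12$. There is no
conflict. As noted there, some self-weights in that example are zero,
which places it outside the model.
\end{remark}

\section{Numerical examples}
\label{S:5}

\subsection{Three-node network}
\label{sec:three}

Run Protocol~2 with $F=1$ and $c_0>0$ on the complete graph with three
nodes. This graph is $(2,2)$-robust, because one of any two disjoint
nonempty sets is a singleton. Let nodes~1 and~2 be regular, with
\[
  x_1(0)=\hat x_1(0)=0,\qquad x_2(0)=\hat x_2(0)=2c_0/\gamma,
\]
and let the malicious node~3 always send $c_0/\gamma$. Each regular
node deletes the value of the other and keeps that of node~3. With
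$a_{i3}=\gamma$ and $a_{ii}=1-\gamma$, its new state is at distance
exactly $c_0$ from its transmitted value. So no event is ever
triggered, and for all $k\ge1$,
\[
  x_1(k)=c_0,\qquad x_2(k)=2c_0/\gamma-c_0.
\]
Thus $E=2(1-\gamma)c_0/\gamma$. This exceeds the value $c_0/\gamma$ in
\eqref{eq:old} whenever $\gamma<1/2$. For $\gamma=1/4$ and $c_0=1$, the
error is $6$, while \eqref{eq:old} gives $4$.

Here $N$ is the actual number of regular nodes, as in \cite{Wang2020}.
A designer who chooses $c_0$ from \eqref{eq:old} with $N=n=3$ is not
affected, since $2(1-\gamma)/\gamma\le\gamma^{-1}+\gamma^{-2}$.

\subsection{Seven-node network}

The small network simulated in \cite{Wang2020} has $N=5$, $\gamma=0.3$,
and target error $c=1$. For Protocol~1, Theorem~\ref{thm:1} raises the
largest certified value of $c_0$ from $1.215\times10^{-4}$ to
$2.025\times10^{-3}$. For Protocol~2, Theorem~\ref{thm:2} raises it
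from about $5.72\times10^{-3}$ to about $6.23\times10^{-3}$.

\section{Conclusion}
\label{S:6}

We derived error bounds for both E-MSR protocols from one count of the
regular nodes near the endpoints of a fixed invariant interval. This
proves the main theorem of \cite{Wang2020} with a smaller constant. It
also proves the second theorem there, apart from one three-node case
for which we gave the exact worst-case error. We have not determined
the optimal constants for general $N$.

\begin{thebibliography}{9}

\bibitem{Kieckhafer1994}
R.~M. Kieckhafer and M.~H. Azadmanesh, ``Reaching approximate agreement
with mixed-mode faults,'' \emph{IEEE Trans. Parallel Distrib. Syst.},
vol.~5, no.~1, pp.~53--63, 1994.

\bibitem{LeBlanc2013}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient
asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas
Commun.}, vol.~31, no.~4, pp.~766--781, 2013.

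\bibitem{Liao2024}
Z.~Liao, J.~Shi, Y.~Zhang, S.~Wang, and Z.~Sun, ``A survey of resilient
coordination for cyber-physical systems against malicious attacks,''
arXiv:2402.10505, 2024.

\bibitem{Tekriwal2022}
M.~Tekriwal, A.~Tachna-Fram, J.-B. Jeannin, M.~Kapritsos, and
D.~Panagou, ``Formally verified asymptotic consensus in robust
networks,'' arXiv:2202.13833, 2022.

\bibitem{Vaidya2012}
N.~H. Vaidya, L.~Tseng, and G.~Liang, ``Iterative approximate Byzantine
consensus in arbitrary directed graphs,'' in \emph{Proc. ACM Symp.
Principles of Distributed Computing}, 2012; arXiv:1201.4183.

\bibitem{Wang2020}
Y.~Wang and H.~Ishii, ``Resilient consensus through event-based
communication,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, no.~1,
2020. Statements are cited from arXiv:1811.00691.

\bibitem{Yuan2022}
L.~Yuan and H.~Ishii, ``Event-triggered approximate Byzantine consensus
with multi-hop communication,'' arXiv:2204.08883, 2022.

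\bibitem{Zhang2012}
H.~Zhang and S.~Sundaram, ``Robustness of information diffusion
algorithms to locally bounded adversaries,'' in \emph{Proc. American
Control Conf.}, 2012; arXiv:1110.3843.

\end{thebibliography}

\end{document}
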